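\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\xt}{\widetilde{\mathbf x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{The optimal alignment error for a trace of a random string}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trace of a bit string $\x$ is obtained by deleting and inserting bits at random. The alignment problem is to locate the position in the trace that corresponds to the $k$th bit of $\x$, given the trace and the first $k$ bits of $\x$. We show that for uniformly random $\x$ and arbitrary deletion and insertion probabilities, this can be done with an error that has exponential tails, uniformly in $k$. We then find the optimal error exactly as the retention probability $p$ tends to $0$. For the deletion channel, the smallest mean square error is $(16\zeta(3)+o(1))p^{-2}$, and the best guess is exactly right with probability $(1+o(1))p/2$. Knowing the later bits of $\x$ halves the error.

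The constants come from a limit theorem: the conditional law of the unknown position converges to the posterior of the Brownian change-point problem. We prove this by comparing the channel with an exactly solvable alignment problem, and we use total positivity to control the distant past.
\end{abstract}

\section{Introduction}

Before two noisy records of one signal can be compared, one has to decide which of their parts correspond. This is the main difficulty in working with the {\bf insertion-deletion channel}. Fix $q,q'\in[0,1)$, and write $p=1-q$ and $p'=1-q'$. In front of each bit of an input string $\x$, the channel places $j\ge0$ uniform bits with probability $p'(q')^j$. It then keeps each bit, original or inserted, with probability $p$. The output $\xt$ is called a {\bf trace}.

Let $\x$ be an infinite uniformly random string, and let $f(k)$ be the number of trace bits that have been written once the channel has processed $x_1,\dots,x_k$. The {\bf alignment problem} is to estimate $f(k)$ from $\xt$ and $x_1,\dots,x_n$, where $n\ge k$. Holden, Pemantle, Peres, and Zhai \cite{HPPZ} meet this problem when they reconstruct $\x$ from many traces, since each new bit is found by aligning the traces with the part of $\x$ already known. They have traces to spare, and their procedure discards almost all of them. We ask a different question: {\em How accurately can one typical trace be aligned?}

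The answer is governed by two scales,
\begin{equation}\label{eq:scales}
L=\frac qp+\frac{q'}{pp'}+\Big(\frac{q'}{p'}\Big)^2,\qquad N=\frac{L}{p^2}.
\end{equation}
For the deletion channel ($q'=0$) we have $L=q/p$, and for $q'=q$ we have $L=2q/p^2$. Let $\pi_{k,n}$ be the conditional law of $f(k)$ given $\xt$ and $x_1,\dots,x_n$, and let $\tau_{k,n}$ be its mean. Although $f(k)$ fluctuates on scale $\sqrt k$, the error does not grow with $k$.

\begin{theorem}\label{thm:tail}
There are absolute constants $C,c>0$ such that for all $q,q'\in[0,1)$, all $k\le n$ and all $r>0$,
\[ \P\big[\,|\tau_{k,n}-f(k)|>r(1+L)\,\big]\le Ce^{-cr}. \]
\end{theorem}

Our main result gives the exact behavior for large deletion probability. Let $B$ be a two-sided standard Brownian motion, and set
\[ U(z)=\exp\big(B(z)-|z|/2\big),\qquad z\in\R. \]

\begin{theorem}\label{thm:main}
Let $q\to1$, and let $q',k,n$ depend on $q$ in any way such that $k/N\to\infty$. Suppose either that $n=k$, in which case put $\alpha=1$, or that $(n-k)/N\to\infty$, in which case put $\alpha=2$.
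\begin{enumerate}
\item[(i)] The random density $z\mapsto L\,\pi_{k,n}(f(k)+\lfloor Lz\rfloor)$ converges in law, in $L^1(\R)$, to
\[ z\mapsto U(\alpha z)\Big/\int_\R U(\alpha u)\,du . \]
\item[(ii)] The minimum of $\E(\tau-f(k))^2$ over all estimates $\tau$ is $(16\zeta(3)+o(1))(L/\alpha)^2$.
\item[(iii)] If $q'\le q$, the maximum of $\P[\tau=f(k)]$ over all estimates $\tau$ is $(1+o(1))\,\alpha/(2L)$.
\end{enumerate}
\end{theorem}

For the deletion channel with $n=k$, the optimal root mean square error is thus about $4.39/p$, and $f(k)$ can be named exactly with probability about $p/2$. With hindsight, these become $2.19/p$ and $p$. There is no upper bound on $k$ in the theorem, so one may send $k\to\infty$ first.

We remark that $U$ is the likelihood ratio for the location of a unit jump observed in white noise \cite{IH81}. Part (i) says that, for the purpose of locating $f(k)$, the whole past of the two strings is worth one such jump, and their future is worth a second one. We also note that our probabilities include the randomness of $\x$. Exact reconstruction must cope with the worst location in a typical string, so our theorems do not lower the number of traces needed for it.

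Section \ref{sec:related} discusses earlier work, and Section \ref{sec:problem} defines the problem formally. Sections \ref{sec:outline} and \ref{sec:notation} contain an outline and notation. Theorem \ref{thm:tail} is proved in Section \ref{sec:coarse}. Sections \ref{sec:she} to \ref{sec:forget} supply the remaining ingredients for Theorem \ref{thm:main}, which is proved in Section \ref{sec:proof}.

\section{Related work}\label{sec:related}

Peres and Zhai \cite{PZ17} aligned traces of random strings greedily when $q<1/2$ and $q'=0$. The procedure of \cite{HPPZ} compares block majorities and works for all $q,q'$. For strings of length $n$, it aligns a fraction $\exp(-O(\log^{1/3}n))$ of the traces to within $O(\log^{1/3}n)$, at a suitably chosen position near $k$. This guarantee holds for every $k$, for a typical fixed string. Rubinstein \cite{Rub23} developed the approach further, and Chase and Peres \cite{CP21} aligned at selected anchors to reconstruct approximately from a constant number of traces. For small error rates, Ganesh and Sy \cite{GS20} recover the whole alignment to within $O(\log n)$. Theorem \ref{thm:tail} and a union bound give that accuracy at all rates.

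The closest rigorous work concerns the mutual information between $\x$ and $\xt$ for the deletion channel. Jeong and Pernice \cite{JP26} proved that its rate is positive for every $q<1$, by maximizing a block majority score over segmentations. Sun \cite{Sun26} showed that the rate has order $p^3$, using a block test at the scales \eqref{eq:scales}. Section \ref{sec:coarse} builds on the ideas of \cite{HPPZ,JP26,Sun26}. To our knowledge, neither the order of the optimal alignment error nor its limit law was known.

Alignment accuracy has been studied by approximations and simulation in computational biology \cite{HD98}, and Hwa and L\"assig \cite{HL96} described alignment as the pinning of a directed polymer. Physicists have also studied a random walk observed through independent noise at each space-time point \cite{KL24}. Gerbino, Giachetti, Le Doussal, and De Luca \cite{GGLD26} write the posterior in that model as a normalized solution of the stochastic heat equation, and analyze it with replicas. The process $U$ is what the replica ground state \cite{Kar87} suggests there, and we do not claim it as a new prediction for the continuum model. Our proof does not use replicas.

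Section \ref{sec:she} adapts the method of Alberts, Khanin, and Quastel \cite{AKQa} (see also \cite{CSZ17}) to the dependent weights that come from two strings. Section \ref{sec:gamma} is a planted version of the stationary gamma polymer of Corwin, Sepp\"al\"ainen, and Shen \cite{CSS15}. The numerical constants rest on two known identities, due to Rubin and Song \cite{RS95} and to Dieker and Yakir \cite{DY14} respectively:
\begin{equation}\label{eq:constants}
\E\bigg(\frac{\int zU(z)\,dz}{\int U(z)\,dz}\bigg)^2=16\zeta(3),\qquad
\E\,\frac{\sup_z U(2z)}{\int U(2z)\,dz}=1 .
\end{equation}
The second is the formula of \cite{DY14} for the Pickands constant $H_1=1$.

\section{The alignment problem}\label{sec:problem}

We take bits in $\{-1,1\}$. Let $G_i$ be the number of surviving insertions in front of $x_i$, and let $\eps_i$ indicate that $x_i$ survives. These variables are independent. Each $G_i$ is geometric on $\{0,1,\dots\}$ with mean $\nu=pq'/p'$, and each $\eps_i$ is Bernoulli with mean $p$. We call $(G_i,\eps_i)_{i\ge1}$ the {\bf pattern}. The process $f(k)=\sum_{i\le k}(G_i+\eps_i)$ is a random walk whose steps have mean and variance
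\[ m=\nu+p,\qquad \sigma^2=\nu(1+\nu)+pq=p^2L. \]
If $\eps_i=1$, then $\widetilde x_{f(i)}=x_i$, and we call $(i,f(i))$ a {\bf copy}. The other bits of $\xt$ are independent and uniform.

Let $\cF_n$ be generated by $x_1,\dots,x_n$ and $\xt$. An {\bf estimate} is an $\cF_n$-measurable random variable. Thus $\pi_{k,n}(j)=\P[f(k)=j\mid\cF_n]$. The minimum in Theorem \ref{thm:main}(ii) is attained by $\tau_{k,n}$, and the maximum in (iii) equals $\E\max_j\pi_{k,n}(j)$. For convenience we extend $\xt$ to indices $j\le0$ by independent uniform bits.

\section{Outline of proof}\label{sec:outline}

The posterior $\pi_{k,k}$ is the endpoint law of a random walk reweighted by factors $1+x_i\widetilde x_j$. We analyze it with four ingredients.
\begin{enumerate}
\item A coarse alignment, which has error $O(1+L)$ at every time.
\item A scaling limit. Over $TN$ input bits, with $T$ fixed, the reweighted walk is described by the stochastic heat equation.
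\item A solvable model with the same scaling limit. Its posterior is exactly that of a change-point problem, which shows that $U$ is stationary in the limit.
\item A forgetting lemma. For large $T$, moving the starting point by $O(L)$ hardly changes likelihood ratios near the true endpoint.
\end{enumerate}
The scaling limit alone says nothing about $k\gg N$. To bridge the gap, we use the coarse alignment to confine $f(k-TN)$ to a window of width $O(L)$. Total positivity bounds the effect of the earlier history by the effect of starting at an end of that window, and the forgetting lemma shows that this effect is small.

\section{Notation for partition functions and Markov properties}\label{sec:notation}

We treat two models together. Each has nonnegative weights $1+\gamma\omega_{ij}$, a reference law $\P_0$, and a true law $\P$.
\begin{itemize}
\item In the {\bf string model}, $\gamma=1$ and $\omega_{ij}=x_i\widetilde x_j$. Under $\P_0$ the two strings are independent and uniform, and $\P$ is the law above.
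\item In the {\bf gamma model}, $p=1/2$, $\nu=0$ and $\gamma=\theta^{-1/2}$. Write $\Gamma_\theta$ for a gamma variable of shape $\theta$ and scale $1$. Under $\P_0$ the weights are independent copies of $\Gamma_\theta/\theta$. Under $\P$ we sample a pattern, and the weights at its copies have instead the size-biased law $\Gamma_{\theta+1}/\theta$.
\end{itemize}
In both models set $L=\sigma^2/(p\gamma)^2$ and $N=L/(p\gamma)^2$, so that $L=\sigma\sqrt N$. This agrees with \eqref{eq:scales} for strings, and gives $L=\theta$ in the gamma model. Limits are taken as $q\to1$ or $\theta\to\infty$, respectively. In either case
\begin{equation}\label{eq:regime}
p\gamma\to0,\qquad L\to\infty,\qquad N\to\infty,\qquad mN/L\to\infty.
\end{equation}

For $s\le t$, run an auxiliary independent pattern from position $a$ at time $s$, and multiply the weights of its copies $(i,j)$ with $s<i\le t$. Let $Z_{s,t}(a,b)$ be the expectation of this product over the auxiliary pattern, on the event that its position at time $t$ is $b$. Put $Z_{s,t}(a,*)=\sum_bZ_{s,t}(a,b)$.

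A {\bf chain} is a finite subset of $\Z^2$ that is strictly increasing in both coordinates. For a chain $A$ put $\omega_A=\prod_{(i,j)\in A}\omega_{ij}$.

\begin{proposition}\label{prop:markov}
Let $s\le k\le t$.
\begin{enumerate}
\item[(a)] As matrices, $Z_{s,t}=Z_{s,k}Z_{k,t}$. For $a\le a'$ and $b\le b'$,
\begin{equation}\label{eq:tp}
Z_{s,t}(a,b)Z_{s,t}(a',b')\ge Z_{s,t}(a,b')Z_{s,t}(a',b).
\end{equation}
\item[(b)] Shift the second coordinate so that $f(s)=0$. Under $\P$, the weights with $s<i\le t$ and the pair $(f(k),f(t))=(a,b)$ have joint density $Z_{s,k}(0,a)Z_{k,t}(a,b)$ with respect to $\P_0$ times counting measure.
\item[(c)] In the string model, the conditional probability given $\cF_n$ of a path $0=a_0,a_1,\dots,a_n$ for $f$ is proportional to $\prod_iZ_{i-1,i}(a_{i-1},a_i)$.
\item[(d)] Under $\P_0$, the variables $\omega_A$ indexed by chains are orthonormal.
\end{enumerate}
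\end{proposition}

\begin{proof}
The product formula is the Markov property of the walk. The matrix $Z_{i-1,i}$ is a geometric convolution kernel times a nonnegative bidiagonal matrix. Both have nonnegative $2\times2$ minors, so \eqref{eq:tp} follows from the Cauchy--Binet formula.

Given the pattern, the bits $x_{s+1},\dots,x_t$ and $\xt$ are uniform subject to $x_i=\widetilde x_j$ at the copies with $s<i\le t$. Their density with respect to $\P_0$ is the product of the weights of those copies. The same holds for the gamma weights by definition. This gives (b) and (c).

A chain is determined by its two projections. Hence distinct chains give distinct products of independent signs, which proves (d) for strings. In the gamma model, (d) follows from independence.
\end{proof}

Let $P_i$ be the law of $f(i)$, and let $Q_i$ be its law given $\eps_i=1$. These laws are convolutions of geometric and Bernoulli laws, so they are log-concave. A log-concave law on $\Z$ with variance $v$ has atoms of size $O((1+v)^{-1/2})$. Therefore
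\begin{equation}\label{eq:sup}
\max_j LP_i(j),\ \max_jLQ_i(j)\le C\sqrt{N/i},\qquad i\ge1 .
\end{equation}
A centered step has third absolute moment $O(\sigma^2(1+\sigma))$, so the central limit theorem holds when $i/N\to T>0$. For log-concave laws it implies the local limit theorem \cite{Ben73}. That is, $LP_i(j)$ and $LQ_i(j)$ tend to $g_T(z)=(2\pi T)^{-1/2}e^{-z^2/2T}$ when $(j-mi)/L\to z$.

For a process $Y$ with integer arguments, we write $Y\rightsquigarrow\mathcal Y$ if $(Y(d_1),\dots,Y(d_l))$ converges in law to $(\mathcal Y(z_1),\dots,\mathcal Y(z_l))$ whenever $d_i/L\to z_i$ for each $i$. We use the same notation for processes with two arguments.

\begin{lemma}\label{lem:riemann}
Suppose that $Y\rightsquigarrow\mathcal Y$, that $Y\ge0$, that $\mathcal Y$ is continuous, and that $\E Y(d)\le1=\E\mathcal Y(z)$ for all $d,z$. Then $Y(\lfloor L\,\cdot\rfloor)$ converges in law to $\mathcal Y$ in $L^1[-A,A]$ for every $A$. The same holds jointly for finitely many processes that converge jointly.
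\end{lemma}

\begin{proof}
If $d/L\to z$, the condition on the means makes $Y(d)$ uniformly integrable. Hence $\E|Y(d)-Y(d')|\to0$ whenever $d/L$ and $d'/L$ have the same limit. By compactness, replacing $Y(\lfloor L\,\cdot\rfloor)$ by the step function that samples it on a mesh of size $\delta$ causes an expected $L^1[-A,A]$ error whose limit superior vanishes as $\delta\to0$. These step functions converge in law.
\end{proof}

\section{Coarse alignment by block majorities}\label{sec:coarse}

In this section we work with strings, $q$ and $q'$ are arbitrary, and all constants are absolute.

\begin{proposition}\label{prop:coarse}
For every $k$ there is an $\cF_k$-measurable $\tau$ such that $\P[|\tau-f(k)|>r(1+L)]\le Ce^{-cr}$ for all $r>0$.
\end{proposition}

Fix an odd integer $w$, and divide the line into {\bf cells} $(jw,(j+1)w]$. For $u>0$, let $\maj(u)$ be the majority of the trace bits in the cell containing $u$. Set $\maj(u)=0$ for $u\le0$. The correlation of a trace bit with the majority of its own cell is a number $\rho\ge c/\sqrt w$.

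\begin{lemma}\label{lem:score}
Condition on the pattern, and fix a real number $u_i$ for each $i$ in a finite set $I$. Call $i$ a {\bf hit} if $\eps_i=1$ and $f(i)$ lies in the same cell as $u_i$. Then for all $\beta\in\R$,
\[ \E\exp\Big(\beta\Big(\sum_{i\in I}x_i\maj(u_i)-\rho\cdot\#\{\text{hits}\}\Big)\Big)\le e^{C\beta^2|I|}. \]
\end{lemma}

\begin{proof}
Split the sum into four parts. The deleted $x_i$ are signs independent of the trace. The terms for which $x_i$ is copied to the right of the cell of $u_i$ are bounded martingale differences when the trace is read from left to right. Those for which it is copied to the left are bounded martingale differences in the opposite order. These three parts obey the required bound by Azuma's argument.

The hits contribute a sum of independent terms, one per cell. If a cell has $l$ hits, its term has mean $\rho l$ and the same absolute value as a sum of $l$ independent signs. After centering, it is subgaussian with variance parameter $O(l)$. H\"older's inequality combines the four parts.
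\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coarse}]
We will choose a small constant $\kappa$, a large constant $D$, and finally a large constant $K$. Set
\[ h=\lceil K(1+L)/p^2\rceil,\qquad \lambda=\sqrt K(1+L), \]
and take $w$ odd in $[D\lambda,D\lambda+2]$. Divide $(0,k]$ into a block $0$ of length less than $h$, followed by blocks $1,\dots,b_*$ of length $h$. For $b\ge1$ and $a\in\Z$, define the score
\[ S_b(a)=\frac1{\rho ph}\sum_{i\in\text{block }b}x_i\maj(mi+a\lambda). \]
Let $H_b(a)$ be the number of hits in this sum, divided by $ph$. Let $\widehat a$ maximize
\[ \sum_{b=1}^{b_*}\big(S_b(a_b)-\kappa|a_b-a_{b-1}|\big) \]
over integer sequences with $a_0=0$. We take $\tau=mk+\lambda\widehat a_{b_*}$.

\emph{The true sequence.} Put $\bar f(i)=(f(i)-mi)/\lambda$. If block $b$ is $(s,t]$, define
\[ a^*_b=\lfloor \bar f(s)\rfloor,\qquad V_b=1+\max_{s\le i\le t}|\bar f(i)-\bar f(s)|. \]
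Then $|\bar f(i)-a_b^*|\le V_b$ on block $b$, and $|a^*_{b+1}-a^*_b|\le V_b$. In particular,
\begin{equation}\label{eq:nohits}
H_b(a)=0\quad\text{if }|a-a_b^*|>V_b+D+2.
\end{equation}
A centered step of $f$ has moment generating function at most $e^{C\sigma^2\beta^2}$ for $|\beta|\le c/(1+\nu)$. We have $\nu\le L$ and $\sigma^2h\le2\lambda^2$. By Doob's inequality, the independent variables $V_b$ satisfy $\E e^{V_b}\le C_0$, with $C_0$ independent of $K$ for large $K$. Set $C_1=\log(8C_0)$ and $\kappa=1/(8+32C_1)$.

Condition on the pattern before block $b\ge1$. The points $mi+a_b^*\lambda$ form a progression with step $m\le\lambda$, and $mh\ge w$. If $D$ is large, at least $3h/4$ of them are farther than $C_1\lambda$ from all cell boundaries. Since $ph\ge K$, with probability at least $7/8$ at least $ph/2$ of the corresponding bits survive. All of these are hits if $V_b\le C_1$, which also has probability at least $7/8$. Thus $H_b(a_b^*)\ge1/2$ with conditional probability at least $3/4$.

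\emph{A good event.} For $0\le\ell\le b_*$ write $b_0=b_*-\ell$, and put
\[ \Sigma=\sum_{b\ge b_0}V_b,\qquad J(a)=|a_{b_0}-a^*_{b_0}|+\sum_{b>b_0}|a_b-a_{b-1}|. \]
We claim that, outside an event of probability $Ce^{-cr}$, the following hold for all $\ell$ and all integer sequences $(a_b)_{b\ge b_0}$:
\begin{gather}
\Sigma\le C_1(\ell+1)+r,\qquad \sum_{b>b_0}H_b(a_b^*)\ge\ell/4-r,\label{eq:good1}\\
\Big|\sum_{b>b_0}\big(S_b(a_b)-H_b(a_b)\big)\Big|\le\tfrac\kappa2\big(\ell+J(a)\big)+r.\label{eq:good2}
\end{gather}
The two bounds in \eqref{eq:good1} follow from the preceding estimates by Chernoff's inequality and a sum over $\ell$. For \eqref{eq:good2}, condition on the pattern. By Lemma \ref{lem:score}, the sum has moment generating function at most $\exp(C\beta^2\ell D/\sqrt K)$. For large $K$ this is at most $e^\ell$ at $\beta=\pm6/\kappa$. A given pair $(\ell,a)$ therefore violates \eqref{eq:good2} with probability at most $2e^{-2\ell-3J(a)-r}$. Since $\sum_ae^{-3J(a)}\le2^{\ell+1}$, the claim follows.

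\emph{Comparison.} Assume \eqref{eq:good1} and \eqref{eq:good2}. Let $b_0$ be the last index with $|\widehat a_b-a_b^*|\le V_b+D+2$; the index $0$ has this property. By \eqref{eq:nohits}, $\widehat a$ has no hits after $b_0$. Compare $\widehat a$ with the sequence that equals $\widehat a$ up to $b_0$ and $a^*$ afterwards. Writing $J=J(\widehat a)$ and using $J(a^*)\le\Sigma$, optimality gives
\[ \tfrac\kappa2(\ell+J)+r-\kappa(J-\Sigma-D-2)\ \ge\ \tfrac\ell4-2r-\tfrac\kappa2(\ell+\Sigma)-\kappa(2\Sigma+D+2). \]
Hence $\kappa J/2+\ell/4\le\kappa(\ell+4\Sigma)+O(1+r)$. By \eqref{eq:good1} and the choice of $\kappa$, the right side is at most $\ell/8+O(1+r)$. So $\ell$, $J$ and $\Sigma$ are all $O(1+r)$. Since $|\tau-f(k)|\le\lambda(J+\Sigma)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Let $\mathcal G\supseteq\cF_k$ be any $\sigma$-field, and let $f'(k)$ be a conditionally independent copy of $f(k)$ given $\mathcal G$. With $\tau$ as in Proposition \ref{prop:coarse}, the variables $f'(k)-\tau$ and $f(k)-\tau$ have the same law. Therefore
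\begin{equation}\label{eq:replica}
\E\exp\big(c|f'(k)-f(k)|/(1+L)\big)\le C.
\end{equation}
Take $\mathcal G=\cF_n$, and apply Jensen's inequality to the average over $f'(k)$.
\end{proof}

\section{Convergence to the stochastic heat equation}\label{sec:she}

Let $\xi$ be space-time white noise. The fundamental solution of the stochastic heat equation is
\[ \cZ_{s,t}(u,v)=\sum_{r\ge0}\int_{s<t_1<\dots<t_r<t}\int_{\R^r}g_{t_1-s}(z_1-u)\cdots g_{t-t_r}(v-z_r)\prod_{l=1}^r\xi(dt_l\,dz_l). \]
We use the following facts from \cite[Theorem 3.1]{AKQb}. The field $\cZ$ is continuous and strictly positive, and $\cZ_{s,t}(u,v)=\int\cZ_{s,s'}(u,z)\cZ_{s',t}(z,v)\,dz$ for $s<s'<t$. It is translation invariant in law and independent over disjoint time intervals. The variable $\cZ_{0,T}(u,v)/g_T(v-u)$ has mean one and finite variance, and its law does not depend on $u,v$. Its logarithm has a finite second moment \cite{MF14}. Reversing time in the series shows that the law of $\cZ_{0,T}$ is invariant under exchanging $u$ and $v$.

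\begin{proposition}\label{prop:she}
In either model, under $\P_0$, we have $LZ_{s,t}(a,b)\to\cZ_{s',t'}(u,v)$ in law if $s/N\to s'$, $t/N\to t'>s'$, $(a-ms)/L\to u$ and $(b-mt)/L\to v$. The convergence is joint for finitely many such quadruples.
\end{proposition}

\begin{proof}
Give the point $(i,j)$ the rescaled coordinates $(i/N,(j-mi)/L)$. For a step function $\phi$ with compact support, let
\[ W(\phi)=(NL)^{-1/2}\sum_{i,j}\phi\big(i/N,(j-mi)/L\big)\,\omega_{ij}. \]
We first show that $W(\phi)\to\xi(\phi)$ in law. The variance tends to $\|\phi\|_2^2$, and in the gamma model the terms are independent. For strings, group the indices $i$ into intervals of length $h=\lceil C_\phi L/m\rceil=o(N)$. If $C_\phi$ is large, nonadjacent groups involve disjoint sets of bits. Each of the $O(N/h)$ group sums has variance $O(h/N)$. Being quadratic in independent signs, it has fourth moment $O((h/N)^2)$. Lyapunov's theorem for $1$-dependent arrays now applies. By linearity, the convergence is joint in $\phi$.

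To lighten notation, take $s=a=0$ and $t/N\to T$. Constants may depend on $T$. Expanding the product of the weights and using $p\gamma/L=(NL)^{-1/2}$, we get $LZ_{0,t}(0,b)=\sum_{r\ge0}I_r$, where
\[ I_r=(NL)^{-r/2}\sum_{A}\psi(A)\,\omega_A,\qquad
\psi(A)=LP_{t-i_r}(b-j_r)\prod_{l=1}^rLQ_{i_l-i_{l-1}}(j_l-j_{l-1}). \]
Here $A=\{(i_1,j_1),\dots,(i_r,j_r)\}$ runs over chains with times in $(0,t]$, and $i_0=j_0=0$.

Fix the times, with $i_r<t$, and let $\delta_1,\dots,\delta_{r+1}$ be the time gaps divided by $N$. Bound the factor with the longest gap by \eqref{eq:sup}. Sum the square of each other factor over its increment, using \eqref{eq:sup} and the fact that the factor has total mass $L$. This gives
\begin{equation}\label{eq:kernel}
L^{-r}\sum_{j_1,\dots,j_r}\psi(A)^2\le C^{r+1}\prod_{l=1}^{r+1}\delta_l^{-1/2}.
\end{equation}
The terms with $i_r=t$ have $j_r=b$. Their contribution to $\E_0I_r^2$ is $(p\gamma)^2$ times a sum of the same kind with $r-1$ free points. By orthonormality and comparison with the Dirichlet integral,
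\begin{equation}\label{eq:chaos}
\E_0I_r^2\le C^{r+1}/\Gamma\big((r+1)/2\big).
\end{equation}
It therefore suffices to treat finitely many values of $r$.

For fixed $r$, the terms with $i_r=t$ are negligible by \eqref{eq:regime}. By \eqref{eq:kernel}, those with some $\delta_l<\delta$ contribute $O(\sqrt\delta)$ to $\E_0I_r^2$. On the remaining terms $\psi$ is bounded, and it converges locally uniformly to the kernel in the series for $\cZ$. By Chebyshev's inequality, those with a rescaled spatial coordinate outside $[-M,M]$ contribute $O_\delta(M^{-2})$. So $\psi$ converges to that kernel in $L^2$.

Approximate the limiting kernel in $L^2$ by a finite linear combination of indicators of products $R_1\times\dots\times R_r$. Here the $R_l$ are bounded rectangles whose time intervals are ordered and a positive distance apart. Since $mN/L\to\infty$, eventually every choice of one lattice point from each $R_l$ is a chain. The sum corresponding to such a product is then exactly $\prod_lW(\mathbf 1_{R_l})$, which converges to $\prod_l\xi(R_l)$. Orthonormality controls the approximation error, both before and after the limit. All the approximations are polynomials in the same variables $W(\phi)$, so the convergence is joint.
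\end{proof}

In particular, $\cZ$ satisfies \eqref{eq:tp}. To pass to the true law, sample a pair $(\xi,v)$ with density $\cZ_{0,T}(0,v)$ relative to the law of white noise times Lebesgue measure, and define
\[ \cX_T(u,z)=\frac{\cZ_{0,T}(u,v+z)}{\cZ_{0,T}(0,v)}. \]
Then $\E\cX_T(u,z)=1$. By symmetry and translation invariance of $\cZ$, the law of $\cX_T$ is invariant under exchanging its two arguments.

\begin{corollary}\label{cor:planted}
Fix $T>0$, let $s=k-\lfloor TN\rfloor\ge0$ and $t=k+\lfloor TN\rfloor$, and set
\[ X^-(e,d)=\frac{Z_{s,k}(f(s)+e,f(k)+d)}{Z_{s,k}(f(s),f(k))},\qquad
X^+(d,e)=\frac{Z_{k,t}(f(k)+d,f(t)+e)}{Z_{k,t}(f(k),f(t))}. \]
In either model, under $\P$, these variables have mean at most $1$. The pair $(X^-,X^+)$ converges, in the sense of $\rightsquigarrow$, to two independent copies of $\cX_T$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:markov}(b), $\E X^-(e,d)\le\sum_a\E_0Z_{s,k}(e,a+d)=1$, and similarly for $X^+$. A bounded continuous function $\Phi$ of finitely many of the ratios has expectation
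\[ L^{-2}\sum_{a,b}\E_0\big[LZ_{s,k}(0,a)\cdot LZ_{k,t}(a,b)\cdot\Phi\big]. \]
Suppose the rescaled positions of $a$ and $b$ converge. The product of the two partition functions converges in law by Proposition \ref{prop:she}. Its mean $L^2P_{k-s}(a)P_{t-k}(b-a)$ converges to the mean of the limit, so it is uniformly integrable. As $\cZ>0$, each summand converges. The summands are bounded by a constant times these means, which converge in $L^1(\R^2)$ by Scheff\'e's lemma. So the sum converges to the corresponding integral for $\cZ$. The limiting law is a product, by independence over disjoint time intervals and translation invariance.
\end{proof}

\section{An exactly solvable alignment problem}\label{sec:gamma}

Let $(R_j)_{j\in\Z}$ be independent, with $R_j\sim\Gamma_{\theta+1}$ for $j\le0$ and $R_j\sim\Gamma_\theta$ for $j>0$. Define $U_\theta$ by $U_\theta(0)=1$ and $U_\theta(j)/U_\theta(j-1)=R_j/\theta$. This is the likelihood ratio for the place at which the shape parameter changes.

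\begin{lemma}\label{lem:gamma}
In the gamma model under $\P$, with $U_\theta$ independent of the weights and the pattern, the process
\[ d\mapsto\frac{\sum_eU_\theta(e)Z_{0,k}(e,f(k)+d)}{\sum_eU_\theta(e)Z_{0,k}(e,f(k))} \]
has the law of $U_\theta$ for every $k$.
\end{lemma}

\begin{proof}
By induction it suffices to take $k=1$. Let $Y_j/\theta$ be the weight of $(1,j)$, and put $\Sigma_j=R_j+Y_j$ and $\phi_j=R_j/\Sigma_j$. One step turns $U_\theta$ into
\[ U'(j)=\tfrac12U_\theta(j)+\tfrac1{2\theta}Y_jU_\theta(j-1)=\tfrac1{2\theta}\Sigma_jU_\theta(j-1). \]
The new ratios are $R'_j:=\theta U'(j)/U'(j-1)=\phi_{j-1}\Sigma_j$.

Index all variables relative to $f(1)\in\{0,1\}$. At index $0$, the pair $(R,Y)$ has shapes $(\theta+1,\theta)$ if $f(1)=0$ and $(\theta,\theta+1)$ if $f(1)=1$. At other indices the shapes do not depend on $f(1)$. The sum of two independent gamma variables is independent of their ratio, and the equal mixture of $\mathrm{Beta}(\theta+1,\theta)$ and $\mathrm{Beta}(\theta,\theta+1)$ is $\mathrm{Beta}(\theta,\theta)$. Thus all the $\Sigma_j$ and $\phi_j$ are independent, with the following laws:
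\[ \begin{array}{c|ccc}
&j<0&j=0&j>0\\ \hline
\Sigma_j&\Gamma_{2\theta+1}&\Gamma_{2\theta+1}&\Gamma_{2\theta}\\
\phi_j&\mathrm{Beta}(\theta+1,\theta)&\mathrm{Beta}(\theta,\theta)&\mathrm{Beta}(\theta,\theta)
\end{array} \]
The products $\phi_{j-1}\Sigma_j$ are therefore independent, with law $\Gamma_{\theta+1}$ for $j\le0$ and $\Gamma_\theta$ for $j>0$.
\end{proof}

\begin{proposition}\label{prop:stationary}
Let $U$ be independent of $\cX_T$, and put $\mathcal I(z)=\int U(u)\cX_T(u,z)\,du$. Then $\mathcal I(\cdot)/\mathcal I(0)$ has the same finite-dimensional laws as $U$.
\end{proposition}

\begin{proof}
Take $k=\lfloor TN\rfloor$ in Lemma \ref{lem:gamma}. The process there equals
\[ \sum_eU_\theta(e)X^-(e,d)\Big/\sum_eU_\theta(e)X^-(e,0). \]
On each side of $0$, $\log U_\theta$ is a random walk whose outward steps have mean $-(1+o(1))/(2\theta)$, variance $(1+o(1))/\theta$ and fourth moment $O(\theta^{-2})$. As $L=\theta$, Donsker's theorem gives $U_\theta(\lfloor L\,\cdot\rfloor)\to U$ in law, locally uniformly. By Corollary \ref{cor:planted} and Lemma \ref{lem:riemann}, the sums over $|e|\le AL$, divided by $L$, converge jointly to the integrals over $[-A,A]$.

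By Kolmogorov's inequality on dyadic intervals, with probability $1-O(1/A)$ we have $U_\theta(e)\le \exp(-|e|/4L)$ for all $|e|>AL$. On this event the remaining sums, divided by $L$, have conditional mean $O(e^{-A/4})$ given $U_\theta$, because $\E X^-\le1$. Now let $A\to\infty$.
\end{proof}

\section{Forgetting the starting point}\label{sec:forget}

In this section $T\to\infty$ along powers of $2$. The effect of the starting point is measured by
\[ \Delta_T(u,z)=\log\frac{\cX_T(u,z)}{\cX_T(u,0)\,\cX_T(0,z)}. \]

\begin{lemma}\label{lem:forget}
For all $A$ and $z$, we have $\sup_{|u|\le A}|\Delta_T(u,z)|\to0$ in probability. Moreover, $\E|\log\cX_T(u,0)|$ and $\E|\log\cX_T(0,u)|$ are bounded uniformly in $T$ and in $|u|\le A$.
\end{lemma}

\begin{proof}
Let $D_T(u,z)=-\E\log\cX_T(u,z)$. It is nonnegative by Jensen's inequality. For fixed $T$, the Cauchy--Schwarz inequality and the moment facts for $\cZ$ give
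\[ \E|\log\cX_T(u,z)|\le C_T\int g_T(v)(1+v^2+u^2+z^2)\,dv<\infty. \]
Sample $(\xi,v,v')$ with density $\cZ_{0,T}(0,v)\cZ_{T,2T}(v,v')$. Then $(\xi,v')$ has the law used to define $\cX_{2T}$, and
\[ \cX_{2T}(u,z)=\E\bigg[\frac{\cZ_{0,T}(u,v)}{\cZ_{0,T}(0,v)}\cdot\frac{\cZ_{T,2T}(v,v'+z)}{\cZ_{T,2T}(v,v')}\,\bigg|\,\xi,v'\bigg]. \]
The two factors have the laws of $\cX_T(u,0)$ and $\cX_T(0,z)$. By Jensen's inequality,
\begin{equation}\label{eq:subadd}
D_{2T}(u,z)\le D_T(u,0)+D_T(0,z).
\end{equation}
Since $D_T(0,0)=0$, both $D_T(u,0)$ and $D_T(0,z)$ are nonincreasing along powers of $2$, and so they converge. This proves the second assertion, because $\E|\log Y|\le2-\E\log Y$ for a positive variable $Y$ of mean $1$. It also shows, by \eqref{eq:subadd}, that
\[ \E\Delta_{2T}(u,z)=D_{2T}(u,0)+D_{2T}(0,z)-D_{2T}(u,z)\ge-o(1). \]
If $uz\le0$, then $\Delta_T(u,z)\le0$ by \eqref{eq:tp}. In that case $\E|\Delta_T(u,z)|\to0$.

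If $uz>0$, substitute $v\mapsto v-z$ in the definition of $\cX_T$ to get
\[ \E\big[\cX_T(0,z);\,|\Delta_T(u,z)|>\delta\big]=\P\big[|\Delta_T(u,-z)|>\delta\big]\to0 . \]
As $1/\cX_T(0,z)$ is tight, $\Delta_T(u,z)\to0$ in probability here too. Finally, \eqref{eq:tp} shows that $\Delta_T(u,z)$ is monotone in $u$. So the supremum is attained at $u=\pm A$.
\end{proof}

\begin{proposition}\label{prop:limit}
The finite-dimensional laws of $\cX_T(0,\cdot)$, and those of $\cX_T(\cdot,0)$, converge to those of $U$.
\end{proposition}

\begin{proof}
Let $\mathcal I$ be as in Proposition \ref{prop:stationary}, and let $\mathcal R(z)$ be the part of the integral $\mathcal I(z)$ over $|u|>A$. Then
\[ \Big|\frac{\mathcal I(z)}{\mathcal I(0)}-\cX_T(0,z)\Big|\le\cX_T(0,z)\sup_{|u|\le A}\big|e^{\Delta_T(u,z)}-1\big|+\frac{\mathcal R(z)+\cX_T(0,z)\mathcal R(0)}{\mathcal I(0)}. \]
For fixed $A$, the first term tends to $0$ in probability by Lemma \ref{lem:forget}. The same lemma shows that $1/\mathcal I(0)$ is tight, since $\log\mathcal I(0)\ge\int_0^1\log(U(u)\cX_T(u,0))\,du$. Also $\E[\mathcal R(z)\mid U]=\int_{|u|>A}U(u)\,du$. Hence the second term tends to $0$ in probability as $A\to\infty$, uniformly in $T$. Proposition \ref{prop:stationary} gives the first claim, and the second follows by symmetry.
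\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We return to strings and write $\pi=\pi_{k,n}$. By Proposition \ref{prop:markov}(c),
\[ \Lambda(d):=\frac{\pi(f(k)+d)}{\pi(f(k))}=\Lambda^-(d)\Lambda^+(d), \]
where
\[ \Lambda^-(d)=\frac{Z_{0,k}(0,f(k)+d)}{Z_{0,k}(0,f(k))},\qquad \Lambda^+(d)=\frac{Z_{k,n}(f(k)+d,*)}{Z_{k,n}(f(k),*)}. \]
Conditioning on $\cF_n$ gives $\E\Lambda(d)\le1$. Proposition \ref{prop:markov}(b) gives $\E\Lambda^\pm(d)\le1$. If $n=k$, then $\Lambda^+\equiv1$, and the statements about $\Lambda^+$ below should be omitted.

\subsection{Convergence of the likelihood ratios}

\begin{lemma}\label{lem:ratios}
We have $(\Lambda^-,\Lambda^+)\rightsquigarrow(U^-,U^+)$, where $U^\pm$ are independent copies of $U$.
\end{lemma}

\begin{proof}
Fix $A$ and a power of two $T$. Use the notation of Corollary \ref{cor:planted}, and put $e_A=\lfloor AL\rfloor$. Let
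\[ \mu(e)=\frac{Z_{0,s}(0,f(s)+e)\,Z_{s,k}(f(s)+e,f(k))}{Z_{0,k}(0,f(k))}. \]
This is the conditional law of $f(s)$ given $\cF_k$ and $f(k)$, recentered at the true value. By \eqref{eq:replica} at time $s$, we have $\E\sum_{|e|>e_A}\mu(e)\le Ce^{-cA}$.

For $d\ge0$, decompose at time $s$ and apply \eqref{eq:tp}:
\begin{equation}\label{eq:sandwich}
\Lambda^-(d)\ \ge\sum_{|e|\le e_A,\ \mu(e)>0}\mu(e)\frac{X^-(e,d)}{X^-(e,0)}\ \ge\ \frac{X^-(-e_A,d)}{X^-(-e_A,0)}\sum_{|e|\le e_A}\mu(e).
\end{equation}
The last denominator is positive with probability tending to $1$. For $d<0$, use $e_A$ in place of $-e_A$. Decomposing at time $t$ bounds $\Lambda^+(d)$ in the same way, with the ratio $X^+(d,\mp e_A)/X^+(0,\mp e_A)$. In that case $\mu$ is the recentered law of $f(t)$ given $\cF_n$ and $f(k)$, to which \eqref{eq:replica} applies because $t\le n$.

Now fix finitely many $d_l$ with $d_l/L\to z_l$, and let $\delta>0$. Choose $A$ large. By \eqref{eq:sandwich}, Corollary \ref{cor:planted} and Lemma \ref{lem:forget}, for every sufficiently large $T$ the inequalities
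\[ \Lambda^-(d_l)\ge(1-\delta)X^-(0,d_l),\qquad \Lambda^+(d_l)\ge(1-\delta)X^+(d_l,0) \]
all hold with probability at least $1-\delta$ once $q$ is close to $1$.

The vector $(\Lambda^\pm(d_l))_l$ is tight. Let $\Lambda^*$ be a subsequential limit in law. Take joint subsequential limits in the last display as $q\to1$, then as $T\to\infty$, and then as $\delta\to0$. By Corollary \ref{cor:planted} and Proposition \ref{prop:limit}, we obtain a coupling in which $\Lambda^*\ge(U^\pm(z_l))_l$ coordinatewise. Each coordinate on the left has mean at most $1$, by Fatou's lemma. Each coordinate on the right has mean exactly $1$. So the two vectors are equal almost surely.
\end{proof}

\subsection{The posterior and its mean}

The product $U^-U^+$ has the law of $z\mapsto U(2z)$. Hence $\Lambda\rightsquigarrow U(\alpha\,\cdot)$ in both cases of the theorem. By Lemma \ref{lem:riemann}, the convergence holds in $L^1[-A,A]$ for every $A$. So the density $\varpi(z)=L\pi(f(k)+\lfloor Lz\rfloor)$, conditioned to $[-A,A]$, converges in law to the claimed limit conditioned in the same way. By \eqref{eq:replica},
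\[ \E\int e^{c|z|}\varpi(z)\,dz\le C. \]
Letting $A\to\infty$ proves (i). The same bound shows that the mean of $\varpi$ converges in law, that is,
\[ \frac{\tau_{k,n}-f(k)}L\ \longrightarrow\ \frac1\alpha\cdot\frac{\int zU(z)\,dz}{\int U(z)\,dz}. \]
The squares of the left side are uniformly integrable by Theorem \ref{thm:tail}. Part (ii) follows from \eqref{eq:constants}.

\subsection{Exact alignment}

Assume $q'\le q$, so that $\sigma^2\le2$. We must rule out narrow spikes in the posterior. For a function $F$ on $\Z$, let $\osc_\delta F=\sup_{|j-j'|\le\delta L}|F(j)-F(j')|$.

\begin{lemma}\label{lem:osc}
For $\delta\le1$ and $q$ close to $1$, we have $\E\osc_\delta(L\pi)\le C\delta^c$.
\end{lemma}

\begin{proof}
Let $s=k-\lfloor N\rfloor$ and $t=k+\lfloor N\rfloor$. Reveal $f(s)$, and reveal $f(t)$ too if $\alpha=2$. The posterior $\pi$ is the conditional expectation of the more informed posterior, and $\osc_\delta$ is a seminorm. By Jensen's inequality and Proposition \ref{prop:markov}, $\E\osc_\delta(L\pi)$ is at most
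\begin{equation}\label{eq:genie}
\E_0\osc_\delta\big(LZ_{s,k}(0,\cdot)\big)\qquad\text{or}\qquad \frac1L\sum_b\E_0\osc_\delta\big(LZ_{s,k}(0,\cdot)\,LZ_{k,t}(\cdot,b)\big),
\end{equation}
for $\alpha=1$ or $\alpha=2$ respectively.

Put $F(a,b)=LZ_{0,\lfloor N\rfloor}(a,b)$, and let $\nabla$ denote the increment when one argument moves by $d$, where $1\le d\le2L$. Unimodality gives $\|\nabla P_i\|_1\le C\min(1,d/\sigma\sqrt i)$. Writing $P_i$ as a convolution of two halves gives
\[ \|\nabla P_i\|_\infty\le\frac{C}{\sigma\sqrt i}\min\Big(1,\frac d{\sigma\sqrt i}\Big), \]
a bound that is trivial for $i=1$. The same estimates hold for $Q_i$.

In the expansion of $\nabla F$, only the first or last factor of $\psi$ changes. The bound \eqref{eq:kernel} therefore gains a factor $C(d/L)^{1/2}\delta_l^{-1/4}$, where $\delta_l$ is the affected gap. The terms whose last point is at the final time carry a factor $p^2\le2/L$, as before. Thus
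\[ \E_0(\nabla I_r)^2\le C^{r+1}(d/L)^{1/2}/\Gamma(r/2+1/4). \]
Each $I_r$ has degree $2r$ in independent signs. By hypercontractivity, the $40$-norms of $I_r$ and $\nabla I_r$ are at most $39^r$ times their $2$-norms. Summing over $r$ and using \eqref{eq:chaos}, we get $\|F\|_{40}\le C$ and $\|\nabla F\|_{40}\le C(d/L)^{1/4}$ under $\P_0$.

Let $z=(b-a-mN)/L$. By log-concavity, $\|F\|_1=LP_{\lfloor N\rfloor}(b-a)\le Ce^{-c|z|}$. The inequality $\|Y\|_{20}\le\|Y\|_1^{1/39}\|Y\|_{40}^{38/39}$ now gives
\[ \|F\|_{20}\le Ce^{-c|z|},\qquad \|\nabla F\|_{20}\le C(d/L)^{1/5}e^{-c|z|}. \]
By the Cauchy--Schwarz inequality, increments of the product in \eqref{eq:genie} have $10$-norm at most $C(d/L)^{1/5}e^{-c|z|-c|z'|}$, where $z,z'$ belong to its two factors. Since $10/5>1$, Kolmogorov's continuity estimate applies on each window of $2L$ sites. It bounds the expected oscillation there by $C\delta^c$ times the exponential factors. Summing over windows spaced $L$ apart, and over $b$, shows that both expressions in \eqref{eq:genie} are $O(\delta^c)$.
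\end{proof}

For a probability density $\phi$, let $M_\delta(\phi)=\sup_z\delta^{-1}\int_z^{z+\delta}\phi$. This functional is bounded and continuous in $L^1(\R)$, so (i) gives the limit of $\E M_\delta(\varpi)$. For $L\ge1/\delta$,
\[ M_\delta(\varpi)\le\max_jL\pi(j)\le M_\delta(\varpi)+\osc_{2\delta}(L\pi). \]
If $\phi$ is continuous, $M_\delta(\phi)$ increases to $\sup\phi$ as $\delta\to0$ along powers of $2$. By Lemma \ref{lem:osc}, monotone convergence and \eqref{eq:constants},
\[ L\,\E\max_j\pi(j)\ \longrightarrow\ \E\,\frac{\sup_zU(\alpha z)}{\int U(\alpha z)\,dz}=\frac\alpha2 . \]
This proves (iii) and completes the proof of Theorem \ref{thm:main}.\qed

\end{document}
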